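# An approximation scheme for choice-based network revenue management with diffuse overlapping segments

Claude

*Autonomous unpublished manuscript*

## Abstract

When customers belong to overlapping segments and choose according to a multinomial logit model, the column generation subproblem of the choice-based deterministic linear program (CDLP) is NP-hard, and in general it is hard to approximate. The known approximation schemes take time exponential in the number of segments.

We show that a large number of segments is not, by itself, an obstacle. Call demand *diffuse* if a vanishing fraction of the customers accounts for a vanishing fraction of the sales of each product, uniformly over offer sets. For any fixed rate in this condition, we give a polynomial-time approximation scheme for the subproblem. It allows any number of segments, arbitrary fares, and a matroid constraint on the offer set. The scheme extends to the CDLP on any network whose markets are diffuse. In randomized form, it also covers the mixed logit model with normal coefficients of any dimension and correlation, provided that differences in systematic utility have bounded variance.

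We also prove limits to these results. Unless P = NP, the scheme cannot be made fully polynomial, and no scheme exists if arbitrarily small groups may retain a fixed share of the sales. For normal coefficients our running time is doubly exponential in the variance, and this is unavoidable under the randomized exponential time hypothesis.

**Key words:** choice behavior, mixed logit, assortment optimization, column generation, approximation schemes.

## 1 Introduction

A firm that manages revenue under customer choice must decide which products to make available at each point in time. The standard planning model is the CDLP of Gallego et al. [10]. It has one variable per offer set and is solved by column generation. Each step asks for the offer set that earns the most when fares are reduced by the current value of capacity.

Liu and van Ryzin [16] solved this subproblem for multinomial logit (MNL) segments with disjoint consideration sets. Miranda Bront, Méndez-Díaz and Vulcano [18] allowed the segments to overlap, so that demand follows a mixed logit model. They proved that the subproblem becomes NP-hard, and found that a greedy heuristic nevertheless did well on their examples. Their work leaves open when a market with many overlapping segments can be optimized with a guarantee.

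The question matters because mixed logit models are often specified through a continuous distribution of tastes, which amounts to infinitely many segments. Approximation schemes are available for a fixed number of segments. If the number is unrestricted, even a constant-factor guarantee is out of reach in general [9].

Our starting point is a feature of the reduction in [18]. There, a product represents a vertex of a graph, and apart from one auxiliary segment it is considered only by the segments that represent the incident edges. On a large sparse graph, all of its sales come from a negligible part of the market. We prove that such niches are necessary for hardness of approximation.

More precisely, suppose that any fraction $s$ of the customers accounts for at most a fraction $\omega(s)$ of the sales of any offered product. Our results are as follows.

1. **Diffuse demand admits an approximation scheme.** For every fixed $\omega$ with $\omega(s)\to0$ as $s\to 0$, the subproblem has a deterministic polynomial-time approximation scheme (PTAS). Nothing else is assumed about the segments or the fares, and a matroid constraint is allowed. This is our main result (Theorem 2).
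2. **The condition cannot be relaxed to a small positive limit.** For every $\delta>0$, there is no PTAS for $\omega(s)=s+\delta$ unless P = NP (Theorem 1).
3. **For normal coefficients, the variance governs the complexity.** If differences in systematic utility have variance at most $\sigma^2$, there is a randomized PTAS for each fixed $\sigma$, whatever the dimension of the coefficients (Theorem 4). Its doubly exponential dependence on $\sigma^2$ is necessary under the randomized exponential time hypothesis (Theorem 3).
4. **The guarantee carries over to networks.** If each market is diffuse, the CDLP has a PTAS for any number of legs. When capacities are sufficiently large, this gives a near-optimal policy for the stochastic problem (Theorem 5).

The scheme is a complexity result, and its exponents are too large for direct use. We therefore also show that, without constraints, a simple fare-threshold rule loses a factor only logarithmic in a second-moment measure of sales concentration (Proposition 2).

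Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats the subproblem for a finite list of segments, and Section 5 treats random coefficients. Section 6 returns to the network problem, and Section 7 concludes.

## 2 Literature review

McFadden and Train [17] show that mixed logit models can approximate general random utility models. Following [18], Rusmevichientong et al. [21] prove that assortment optimization is NP-hard already with two segments. Désir et al. [9] show, under a standard complexity assumption, that with $L$ segments it cannot be approximated within a factor $O(L^{1-\delta})$.

The closest positive results are the schemes of Rusmevichientong et al. [20], Mittal and Schulz [19] and Désir et al. [9], and the pricing algorithm of van de Geer and den Boer [22]. All have running times exponential in $L$. For fixed $L$, the schemes in [9, 19] are fully polynomial, and we do not improve on them in that case. For unrestricted $L$, guarantees for revenue-ordered offer sets appear in [21] and in Berbeglia and Joret [6]. They depend on quantities such as the range of the fares, and they do not give arbitrary accuracy. We know of no earlier approximation scheme for normal random coefficients of unbounded dimension.

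Our method borrows several ideas. Guessing a small sample of an optimal solution and completing it by linear programming is due to Arora et al. [4]. Enumerating sparse approximations of an unknown mixture appears in Lipton et al. [15] and Barman [5], and goes back to Maurey's sampling argument. Our condition is a form of uniform integrability, which plays a similar role in the theory of sparse graph limits [7]. For rounding we use the pipage method [1, 8].

These sampling methods usually give additive errors. Here the fares can have any range and the denominators of the choice probabilities can be arbitrarily small, so more is needed for a relative guarantee. We sample products according to their sales in the unknown optimal set, and then cap each normalized preference weight at two of its own quantiles.

Column generation with an approximate subproblem is studied for the CDLP by Gallego et al. [11]. The polynomial-time version that we use is the standard approximate separation argument (see Jansen [14]).

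## 3 Model

We follow the notation of [18]. There are $m$ legs with capacities $c=(c_1,\dots,c_m)$ and a set of products $N=\{1,\dots,n\}$, with $n\ge2$. Product $j$ has fare $r_j\ge0$ and incidence vector $A_j\in\{0,1\}^m$. In each of $T$ periods, a customer arrives with probability $\lambda$.

A customer belongs to segment $l\in\{1,\dots,L\}$ with probability $p_l>0$. Segment $l$ has preference weights $v_{lj}\ge0$, equal to zero outside its consideration set, and a no-purchase weight $v_{l0}>0$. All data are rational.

We regard the segment as random. Thus $v_j$ denotes the random variable $l\mapsto v_{lj}$, and $\mathbb E$ and $\Pr$ refer to the segment unless stated otherwise. For an offer set $S$ and $j\in S\cup\{0\}$, let

$$D(S)=v_0+\sum_{i\in S}v_i,\qquad X_j(S)=\frac{v_j}{D(S)},\qquad P_j(S)=\mathbb E X_j(S).$$

Removing other products from $S$ can only increase $X_j(S)$.

Offer sets must belong to the family $\mathcal F$ of independent sets of a matroid on $N$, given by an independence oracle. In the *unconstrained* case, $\mathcal F=2^N$. Other examples are a limit on the number of products shown, and the choice of at most one price from a finite menu for each itinerary.

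### 3.1 Linear programming formulation

Let $R(S)=\sum_{j\in S}r_jP_j(S)$ and $Q(S)=\sum_{j\in S}A_jP_j(S)$. The CDLP is

$$V^{CDLP}=\max\Big\{\sum_{S\in\mathcal F}\lambda R(S)t(S):\ \sum_{S\in\mathcal F}\lambda Q(S)t(S)\le c,\ \sum_{S\in\mathcal F}t(S)\le T,\ t\ge0\Big\}.\tag{1}$$

Given dual prices $\pi$ for the legs, put $w_j=r_j-A_j^\top\pi$. The column generation subproblem is

$$\mathrm{OPT}=\max_{S\in\mathcal F}f(S),\qquad f(S)=\sum_{j\in S}w_jP_j(S).\tag{2}$$

Deleting all products with $w_j\le0$ from a set preserves feasibility and does not decrease $f$. When studying (2), we therefore assume that every $w_j$ is positive.

### 3.2 Diffuse demand

**Definition 1** *Let $\omega:(0,1]\to[0,\infty)$ be nondecreasing. Demand is $\omega$-diffuse if, for every $S\in\mathcal F$, every $j\in S$ and every set $J$ of segments,*

$$\Pr(J)\le s\quad\Longrightarrow\quad\mathbb E[X_j(S)\mathbf 1_J]\le\omega(s)P_j(S).\tag{3}$$

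A convenient way to verify (3) is through the *loyalty ratio*

$$\max\Big\{\frac{\mathbb E[X_j(S)^2]}{P_j(S)^2}:\ S\in\mathcal F,\ j\in S,\ P_j(S)>0\Big\}.$$

The fraction is the probability that a buyer of $j$ buys it again on a second visit, divided by the probability that a random customer buys it. It equals one for a single MNL segment. If the loyalty ratio is at most $\Gamma$, the Cauchy–Schwarz inequality gives (3) with $\omega(s)=\sqrt{\Gamma s}$.

One of our running times also involves

$$K=\sum_{j\in N}P_j(\{j\}).$$

**Proposition 1** *The loyalty ratio is at most $\Gamma$ in each of the following cases.*

*(a) Every segment has probability at least $1/\Gamma$.*

*(b) Each product $j$ is considered by at least a fraction $q$ of the customers, among whom the odds $v_{lj}/v_{l0}$ vary by at most a factor $h$. Every segment has no-purchase probability at least $p_0$ when $N$ is offered. Here $\Gamma=h/(qp_0)$, and moreover $K\le1/p_0$.*

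*(c) We have $v_j=\exp(\mu_j+\eta_j)$ for $j\in N\cup\{0\}$, with constants $\mu_j$ and random variables $\eta_j$ satisfying $\mathbb E e^{2(\eta_i-\eta_j)}\le M$ for all $i,j$. Here $\Gamma=M^2$.*

**Proof.** Fix $S$ and $j\in S$. In case (a), $X_j\le\Gamma P_j$ in every segment, so $\mathbb EX_j^2\le\Gamma P_j^2$.

In case (b), let $o_j$ be the smallest positive odds of $j$. Since $X_j=(v_j/v_0)X_0$, we have $X_j\le ho_j$ and $P_j\ge qp_0o_j$. Again $X_j\le\Gamma P_j$. Also $K\le\mathbb E\sum_jv_j/v_0\le1/p_0$.

In case (c), let $\bar x_i=e^{\mu_i}/\sum_{i'\in S\cup\{0\}}e^{\mu_{i'}}$. Then

$$X_j=\bar x_j\Big/\sum_{i\in S\cup\{0\}}\bar x_ie^{\eta_i-\eta_j}.\tag{4}$$

Since $\mathbb Ee^{\eta_i-\eta_j}\le\sqrt M$, Jensen's inequality gives $P_j\ge\bar x_j/\sqrt M$. Convexity of $y\mapsto y^{-2}$ gives $\mathbb EX_j^2\le\bar x_j^2\sum_i\bar x_i\mathbb Ee^{2(\eta_j-\eta_i)}\le\bar x_j^2M$. $\square$

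Cases (b) and (c) allow any number of segments and any dependence between the tastes for different products.

## 4 Solving the column generation subproblem

### 4.1 Complexity of the subproblem

We first establish what cannot be achieved. The construction modifies the vertex cover reduction of [18] and adds one large segment.

**Theorem 1** *Fix a rational $\delta\in(0,1]$. Unless P = NP, the unconstrained problem (2) has*

*(a) no PTAS on instances that are $\omega$-diffuse for $\omega(s)=s+\delta$;*

*(b) no fully polynomial approximation scheme on instances with loyalty ratio at most $1+\delta$.*

**Proof.** Maximum independent set in cubic graphs is NP-hard to approximate within some constant factor [2]. Take a cubic graph with $\nu$ vertices. Its independence number is at least $\nu/4$.

Create a product with $w_j=1$ for each vertex $j$, and a product $*$ with $w_*=9$. There are $5\nu/2$ *small* segments: one considers $\{i,j\}$ for each edge $ij$, and one considers $\{j,*\}$ for each vertex $j$. Their positive weights, including the no-purchase weights, all equal one. They are equally likely and have total probability $\kappa\le1/2$. The remaining *large* segment has weight $1/\nu$ for each vertex, weight $1$ for $*$, and no-purchase weight $8$.

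We use three facts.

1. Adding $*$ never reduces revenue, because it has the highest fare. Suppose that we offer $*$ and a vertex set $I$ spanning $e(I)$ edges. The large segment pays exactly $1$ on average. The revenues of the edge segments sum to $3|I|/2-e(I)/3$, and those of the vertex segments sum to $9\nu/2-7|I|/6$. Hence
$$f(I\cup\{*\})=1+\frac{4\kappa}5+\frac{2\kappa}{15\nu}\big(|I|-e(I)\big)\le2.\tag{5}$$
From $I$ we can extract an independent set of size at least $|I|-e(I)$. A $(1-\varepsilon)$-optimal offer set therefore gives an independent set whose size is within $15\varepsilon\nu/\kappa$ of the maximum.

2. In any offer set, an offered vertex has sales at least $(1-\kappa)/(10\nu)$ from the large segment and at most $4\kappa/(5\nu)$ from the small ones. For $*$, the corresponding bounds are $(1-\kappa)/10$ and $\kappa/5$. So the small segments account for at most a fraction $16\kappa$ of the sales of any product. Any group containing the large segment has probability at least $1-\kappa$. It follows that (3) holds with $\omega(s)=s+16\kappa$.

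3. If the large segment buys an offered product $j$ with probability $x$, then $x\ge1/(10\nu)$, $P_j\ge(1-\kappa)x$ and $\mathbb EX_j^2\le(1-\kappa)x^2+\kappa$. The loyalty ratio is thus at most $1+2\kappa+400\kappa\nu^2$.

For (a), take $\kappa=\delta/16$ and use facts 1 and 2. For (b), take $\kappa=\delta/(500\nu^2)$ and use fact 3. By fact 1, the inverse-polynomial accuracy $\varepsilon=\kappa/(30\nu)$ then yields a maximum independent set. $\square$

By ETH we mean the randomized form of the exponential time hypothesis [13]: no randomized algorithm decides 3-SAT on $z$ variables in time $2^{o(z)}$. We write $\mathrm{poly}$ for a polynomial in the input length.

**Corollary 1** *Under ETH, there are $\varepsilon,c_0>0$ such that no algorithm finds a $(1-\varepsilon)$-optimal solution of (2) in time $2^{\Gamma^{c_0}}\mathrm{poly}$, where $\Gamma$ bounds the loyalty ratio. This holds even without constraints and with $K\le1$.*

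**Proof.** Take $\kappa=1/2$ above. Each segment contributes at most its own probability to $K$, and Proposition 1(a) allows $\Gamma=5\nu$. The reduction from 3-SAT gives $\nu\le z^a$ for some constant $a$. Choose $c_0<1/a$ and $\varepsilon$ small enough. $\square$

### 4.2 An approximation scheme

**Theorem 2** *Let $\omega(s)\to0$ as $s\to0$, and let $\varepsilon\in(0,1/2]$. There is an integer $k=k(\omega,\varepsilon)$ such that the following hold on all $\omega$-diffuse instances of (2).*

*(a) A deterministic algorithm finds $S\in\mathcal F$ with $f(S)\ge(1-\varepsilon)\mathrm{OPT}$ in time $n^{O(k)}\mathrm{poly}$.*

*(b) A randomized algorithm finds such a set with probability at least $2/3$ in time $2^{O(k(1+K))}\mathrm{poly}$.*

*Given a bound $\Gamma\ge1$ on the loyalty ratio, one may take $k=(\Gamma/\varepsilon)^{O(1)}$.*

The idea is that a few products, each counted several times, reproduce the denominator $D(S)$ of an optimal set for most customers. Once this denominator is guessed, the objective becomes linear. The guess may be badly wrong for the remaining customers, and we control their influence by capping the weights.

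We prove the guarantee $1-9\varepsilon$ for rational $\varepsilon\le1/10$, which suffices after rescaling. Choose rationals $\alpha,\tau,\theta\in(0,1/2]$, and define $\gamma,\zeta,k$, in the following order:

$$\omega(2\alpha)\le\varepsilon,\quad\gamma=\varepsilon\alpha,\quad\omega(\tau)\le\gamma,\quad\zeta=\frac{\gamma^2\tau}{36},\quad\omega(\theta)\le\zeta,\quad k=\Big\lceil\frac1{\theta\zeta^2}\Big\rceil.\tag{6}$$

For $\omega(s)=\sqrt{\Gamma s}$ we can take $\alpha=\varepsilon^2/(2\Gamma)$, $\tau=\gamma^2/\Gamma$ and $\theta=\zeta^2/\Gamma$. This gives the stated bound on $k$.

#### 4.2.1 Sketching an offer set

A *candidate* is a set $H\subseteq N$ together with multiplicities $d_j\in\{1,\dots,n\}$ for $j\in H$. It defines the random variable

$$Z=v_0+\sum_{j\in H}d_jv_j.$$

It is a *sketch* of $S\in\mathcal F$ if

$$H\subseteq S,\qquad P_j(S)\le\frac1k\ \text{ for all }j\in S\setminus H,\qquad\mathbb E\Big|\frac Z{D(S)}-1\Big|\le\frac{\gamma^2\tau}4.\tag{7}$$

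**Lemma 1** *Let $S\in\mathcal F$, and let $\bar P_j\ge P_j(S)$ for $j\in S$. Let $d_j$ be the largest integer in $\{1,\dots,n\}$ with $(d_j-1)k\bar P_j\le1$. Then $1/d_j\le k\bar P_j+1/n$. If each $j\in S$ is put in $H$ independently with probability $1/d_j$, the resulting candidate is a sketch of $S$ with probability at least $2/3$.*

**Proof.** Either $d_j=n$ or $d_jk\bar P_j>1$, which proves the first claim. A product in $S\setminus H$ has $d_j\ge2$, and hence $P_j(S)\le1/k$.

Let $I_j$ indicate that $j\in H$, and omit the argument $S$. Then

$$\frac ZD-1=\sum_{j\in S}(d_jI_j-1)X_j.$$

Split $X_j=X_j'+X_j''$, where $X_j'=X_j\mathbf 1\{X_j\le P_j/\theta\}$.

By Markov's inequality, $\Pr(X_j>P_j/\theta)\le\theta$, so (3) gives $\mathbb EX_j''\le\zeta P_j$. The mean of $|d_jI_j-1|$ is at most $2$. Averaged over the sample and the segment, the absolute value of $\sum_j(d_jI_j-1)X_j''$ is therefore at most $2\zeta$.

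For a fixed segment, $\sum_j(d_jI_j-1)X_j'$ has mean zero and variance

$$\sum_j(d_j-1)(X_j')^2\le\sum_j\frac{(d_j-1)P_jX_j}\theta\le\frac1{k\theta}\le\zeta^2.$$

Its mean absolute value is thus at most $\zeta$. So the average of $\mathbb E|Z/D-1|$ over the sample is at most $3\zeta$. Since $9\zeta=\gamma^2\tau/4$, Markov's inequality completes the proof. $\square$

#### 4.2.2 Linear programming formulation

Fix a candidate and put $u_j=v_j/Z$ for $j\in N\cup\{0\}$. Note that $0<u_0\le1$. For $j\in N$, define the quantiles

$$a_j=\min\{a\ge0:\Pr(u_j>a)\le\alpha\},\qquad b_j=\min\{b\ge0:\Pr(u_j>b)\le\tau\}.$$

By minimality, $\Pr(u_j\ge a_j)\ge\alpha$ and $\Pr(u_j\ge b_j)\ge\tau$.

Let $\hat u_j=\min(u_j,a_j)$ and $\tilde u_j=\min(u_j,b_j)$. We use the first cap in the numerator and the second in the denominator. For $y\in[0,1]^n$, set

$$G(y)=\sum_jw_j\hat u_jy_j,\qquad U(y)=u_0+\sum_j\tilde u_jy_j,$$

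$$g(y)=\mathbb EG(y),\qquad\Delta(y)=\mathbb E(U(y)-1)^+.$$

We identify sets with their characteristic vectors. Since $\mathbb E\hat u_j\ge\alpha a_j$, in every segment we have

$$G(y)\le g(y)/\alpha.\tag{8}$$

Consider the problem

$$\begin{aligned}\max\quad&g(y)\\ \text{s.t.}\quad&\Delta(y)\le3\gamma,\\&y_j=1\quad\text{for }j\in H,\\&y_j=0\quad\text{for }j\notin H\text{ with }b_j>\gamma^2/2,\\&y\in\operatorname{conv}(\mathcal F).\end{aligned}\tag{9}$$

With one auxiliary variable per segment, (9) is a linear program over a matroid polytope. It can be solved in polynomial time [12].

**Lemma 2** *If the candidate is a sketch of $S$, then $S$ is feasible for (9), and $g(S)\ge(1-2\varepsilon)f(S)$.*

**Proof.** Let $B$ be the set of segments in which $|Z/D(S)-1|>\gamma$. By (7), $\Pr(B)\le\gamma\tau/4$. Outside $B$, for every $j\in S$,

$$(1-\gamma)u_j\le X_j(S)\le(1+\gamma)u_j.$$

1. The event $\{u_j\ge b_j\}\setminus B$ has probability at least $\tau/2$, and on it $X_j(S)\ge b_j/2$. Therefore
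$$b_j\le4P_j(S)/\tau\qquad(j\in S).\tag{10}$$
For $j\in S\setminus H$ this gives $b_j\le4/(k\tau)\le\gamma^2/2$, because $k\ge1/\zeta$. As $H\subseteq S$, the set $S$ satisfies the equality constraints of (9).

2. Outside $B$, we have $U(S)\le D(S)/Z\le1+2\gamma$. On $B$, inequality (10) gives $U(S)-1\le\sum_{j\in S}b_j\le4/\tau$. Hence $\Delta(S)\le2\gamma+(4/\tau)\Pr(B)\le3\gamma$.

3. For $j\in S$, the set $J=B\cup\{u_j>a_j\}$ has probability at most $2\alpha$. By (3),
$$\mathbb E\hat u_j\ge\frac{\mathbb E[X_j(S)\mathbf 1_{J^c}]}{1+\gamma}\ge\frac{1-\varepsilon}{1+\gamma}P_j(S)\ge(1-2\varepsilon)P_j(S).$$

Multiplying the last inequality by $w_j$ and summing finishes the proof. $\square$

The next lemma goes in the opposite direction. It holds for every candidate, whether or not it is a sketch.

**Lemma 3** *For every $S\in\mathcal F$,*

$$f(S)\ge\frac{(1-\varepsilon)^2g(S)}{1+\Delta(S)/\alpha}.$$

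**Proof.** Omit the argument $S$, and assume $g>0$, as otherwise there is nothing to prove. Put $W=D/Z$. Then $0<U\le W$, $X_j=u_j/W$ and $f\ge\mathbb E[G/W]$. Moreover,

$$1-\frac UW=\sum_{j\in S}\frac{(u_j-b_j)^+}W\le\sum_{j\in S}X_j\mathbf 1\{u_j>b_j\}.$$

Applying (3) separately to each product gives $\mathbb E[1-U/W]\le\omega(\tau)\le\gamma$. Together with (8), this yields

$$\mathbb E[GU/W]\ge g-\gamma g/\alpha=(1-\varepsilon)g.$$

By the Cauchy–Schwarz inequality and (8) again,

$$(1-\varepsilon)^2g^2\le\mathbb E[G/W]\;\mathbb E[GU^2/W]\le f\,\mathbb E[GU]\le f\,g\,(1+\Delta/\alpha).\qquad\square$$

#### 4.2.3 Rounding

We use pipage rounding [1, 8] in the following form. Let $F$ be a multilinear polynomial that can be evaluated in polynomial time and whose mixed second derivatives are nonpositive on $[0,1]^n$. Given a rational $x\in\operatorname{conv}(\mathcal F)$, one can find $S\in\mathcal F$ with $F(S)\ge F(x)$ in deterministic polynomial time.

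The result is usually stated for the base polytope. The form above follows by adding $n$ free dummy elements and truncating the matroid to rank $n$. In the unconstrained case, one simply moves each coordinate in turn to its better endpoint.

**Lemma 4** *From a feasible solution $x$ of (9), one can compute in polynomial time a set $S\in\mathcal F$ with $f(S)\ge(1-7\varepsilon)g(x)$.*

**Proof.** Define

$$F(y)=g(y)-\frac{\varepsilon g(x)}{\gamma^2}\Big(\mathbb E\big[(U(y)-U(x))^2\big]+\sum_jy_j(1-y_j)\,\mathbb E\tilde u_j^2\Big).$$

The terms in $y_j^2$ cancel, so $F$ is multilinear. Its mixed second derivatives equal $-2\varepsilon g(x)\gamma^{-2}\,\mathbb E[\tilde u_i\tilde u_j]\le0$.

If $x_j$ is fractional, then $\tilde u_j\le b_j\le\gamma^2/2$. Also $\mathbb EU(x)\le1+3\gamma\le2$. Hence

$$\sum_jx_j(1-x_j)\,\mathbb E\tilde u_j^2\le\frac{\gamma^2}2\,\mathbb EU(x)\le\gamma^2,$$

and so $F(x)\ge(1-\varepsilon)g(x)$.

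Round $x$ to a set $S$ with $F(S)\ge F(x)$. Define $\psi\ge0$ by $\mathbb E[(U(S)-U(x))^2]=\gamma^2\psi^2$. Then

$$g(S)\ge(1-\varepsilon+\varepsilon\psi^2)g(x),\qquad\Delta(S)\le3\gamma+\gamma\psi\le\gamma(4+\psi^2).$$

Since $\gamma/\alpha=\varepsilon$, Lemma 3 gives

$$f(S)\ge(1-\varepsilon)^2\,\frac{1-\varepsilon+\varepsilon\psi^2}{1+4\varepsilon+\varepsilon\psi^2}\,g(x)\ge\frac{(1-\varepsilon)^3}{1+4\varepsilon}\,g(x)\ge(1-7\varepsilon)g(x).\qquad\square$$

**Approximation scheme for the subproblem**

1. List all candidates with $|H|\le3k+3$.
2. For each candidate:
   - (a) Compute the quantiles $a_j,b_j$ and solve (9).
   - (b) If (9) is feasible, round an optimal solution as in Lemma 4.
3. Return the set with the largest value of $f$ among those obtained.

**Proof of Theorem 2.** Let $S^*$ be optimal for (2).

(a) Apply Lemma 1 with $\bar P_j=P_j(S^*)$. The expected size of $H$ is at most $k+1$, so $|H|\le3k+3$ with probability at least $2/3$. Hence some sketch of $S^*$ appears in the list. For that candidate, Lemmas 2 and 4 give a set of value at least

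$$(1-7\varepsilon)(1-2\varepsilon)\mathrm{OPT}\ge(1-9\varepsilon)\mathrm{OPT}.$$

The list has at most $(n^2+1)^{3k+3}$ entries.

(b) Use $\bar P_j=P_j(\{j\})$, so that the multiplicities $d_j$ can be computed without knowing $S^*$. Put each $j\in N$ in a set $H_0$ independently with probability $1/d_j$. If $|H_0|>3(kK+1)$, return the empty set. Otherwise, replace step 1 by listing all subsets of $H_0$, with these multiplicities.

The size bound holds with probability at least $2/3$. By Lemma 1, $H_0\cap S^*$ is a sketch of $S^*$ with probability at least $2/3$. Both events occur with probability at least $1/3$. The best of three independent runs therefore succeeds with probability greater than $2/3$. $\square$

### 4.3 Revenue-ordered heuristic

A bound on the loyalty ratio also gives a guarantee that needs no enumeration. Let $N_z=\{j:w_j\ge z\}$. The first half of the proof below is the usual threshold argument [6, 21]. The second half removes its dependence on the range of the fares.

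**Proposition 2** *If problem (2) is unconstrained and the loyalty ratio is at most $\Gamma$, then*

$$\mathrm{OPT}\le(5+\ln\Gamma)\max_{z>0}f(N_z).$$

**Proof.** Let $\rho=\max_zf(N_z)$. If $\rho=0$, nothing can be sold, so assume $\rho>0$. For any $S$,

$$\sum_{j\in S\cap N_z}P_j(S)\le1-P_0(N_z)\le\min(1,\rho/z).$$

Integrating over $0<z\le z_0=4\Gamma\rho$ gives

$$\sum_{j\in S}\min(w_j,z_0)P_j(S)\le\rho\,(1+\ln4\Gamma).$$

Now let $Y=1-X_0(N_{z_0})$, so that $\mathbb EY^2\le\mathbb EY\le1/(4\Gamma)$. For $j\in N_{z_0}$ we have $X_j(N_{z_0})\ge X_j(\{j\})(1-Y)$. By Cauchy–Schwarz, $P_j(N_{z_0})\ge P_j(\{j\})/2$. Hence

$$\sum_{j\in S\cap N_{z_0}}w_jP_j(S)\le2f(N_{z_0})\le2\rho.$$

Adding the two bounds proves the claim, since $3+\ln4<5$. $\square$

## 5 Random coefficients

We now replace the finite list of segments by a distribution. Let $v_j=\exp(\mu_j+\eta_j)$ for $j\in N\cup\{0\}$, where the constants $\mu_j$ are arbitrary and

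$$\mathbb Ee^{z(\eta_i-\eta_j)}\le e^{\sigma^2z^2/2}\qquad\text{for all }i,j\in N\cup\{0\}\text{ and }z\in\mathbb R.\tag{11}$$

The main example is $\eta_j=\beta^\top\phi_j$, where $\phi_j$ is a vector of attributes and $\beta$ is a centered normal vector of any dimension. Condition (11) then says that $\operatorname{Var}(\eta_i-\eta_j)\le\sigma^2$.

The proofs of Propositions 1(c) and 2 apply to any distribution. Under (11), the loyalty ratio is therefore at most $e^{4\sigma^2}$. In the unconstrained case, a revenue-ordered set is within a factor $5+4\sigma^2$ of optimal.

### 5.1 Complexity with normal coefficients

**Theorem 3** *For every $\rho\in(0,1)$ there is a constant $C$ such that finding a set with $f(S)\ge\rho\,\mathrm{OPT}$ is NP-hard when $\eta$ is normal and $\sigma^2\le C\ln n$. Under ETH, there is also a constant $c_0>0$ such that no algorithm achieves this guarantee for normal $\eta$ in time $2^{\exp(c_0\sigma^2)}\mathrm{poly}$. Both statements hold without constraints and with $K\le1$.*

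**Proof.** For a large enough constant $d$, it is NP-hard to approximate maximum independent set within the factor $\rho/2$ in graphs of maximum degree $d$ [3]. Take such a graph on $N$, and compute a proper coloring $\chi:N\to\{0,\dots,d\}$.

Put $h_j=(3d)^{\chi(j)}$ and $\xi=\lceil2\ln(4n^2)\rceil$. Let $\mu_0=\eta_0=0$, and let $(\eta_j)_{j\in N}$ be centered normal with covariance

$$\Sigma_{jj}=\xi h_j^2,\qquad\Sigma_{ij}=\xi h_ih_j/d\ \text{ for edges }ij,\qquad\Sigma_{ij}=0\ \text{ otherwise}.$$

This matrix is positive semidefinite, because the eigenvalues of the adjacency matrix are at least $-d$. Set

$$\mu_j=-2\Sigma_{jj},\qquad w_j=1/\mathbb Ev_j=e^{3\Sigma_{jj}/2}.$$

Then (11) holds with $\sigma^2=2\max_j\Sigma_{jj}=O(\ln n)$, and $K\le\sum_j\mathbb Ev_j\le1$.

Let $\mathbb E_j$ denote expectation under the measure with density $v_j/\mathbb Ev_j$. For $j\in S$,

$$w_jP_j(S)=\mathbb E_j[1/D(S)].$$

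Under this measure, $\ln v_i$ is normal with mean $-2\Sigma_{ii}+\Sigma_{ij}$ and variance $\Sigma_{ii}$. Say that $i$ *blocks* $j$ if they are adjacent and $\chi(i)<\chi(j)$. There are two cases.

1. If $i$ blocks $j$, then $\Sigma_{ij}\ge3\Sigma_{ii}$. Hence $\mathbb E_j[1/v_i]\le e^{-\Sigma_{ii}/2}\le1/(4n^2)$.
2. Otherwise, including when $i=j$, we have $\Sigma_{ij}\le\Sigma_{ii}$. Hence $\mathbb E_jv_i\le e^{-\Sigma_{ii}/2}\le1/(4n^2)$.

A product blocked by a member of $S$ thus contributes at most $1/(4n^2)$ to $f(S)$. By Jensen's inequality, every other member contributes between $1-1/(4n)$ and $1$.

Let $I(S)$ be the set of members of $S$ that no member of $S$ blocks. It is independent, it equals $S$ when $S$ is independent, and $\big|f(S)-|I(S)|\big|\le1/4$. Rounding the fares to the nearest integers changes each by a relative amount below $1/(64n^6)$. This makes the data rational and of polynomial size, and keeps the error below $1/3$.

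If the independence number is $\iota$, a $\rho$-optimal offer set therefore gives an independent set of size at least $\rho\iota-1$. Since $\iota\ge n/(d+1)$, this is at least $\rho\iota/2$ for large $n$, which proves NP-hardness.

Finally, $2^{\exp(c_0\sigma^2)}\le2^{n^{c_0C}}$, and $n$ is polynomial in the number of variables of the original 3-SAT instance. For small $c_0$, such a running time contradicts ETH. $\square$

### 5.2 Reduction to a finite list of segments

We assume that weight vectors can be sampled in polynomial time to any required relative precision. A relative error $\varepsilon$ in the weights changes each choice probability by a factor $1\pm O(\varepsilon)$, so we omit this rounding from the notation.

**Lemma 5** *Assume (11), and let $\varepsilon,\delta\in(0,1/2]$. There is an $L$, polynomial in $n$, $e^{\sigma^2}$, $1/\varepsilon$ and $1/\delta$, with the following property. Draw $L$ independent weight vectors and treat them as equally likely segments, with aggregate choice probabilities $\widehat P_j(S)$. With probability at least $1-\delta$, this model has loyalty ratio at most $4e^{4\sigma^2}$, and*

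$$|\widehat P_j(S)-P_j(S)|\le\varepsilon P_j(S)\qquad\text{for all }S\subseteq N,\ j\in S.$$

**Proof.** Each variable $e^{2(\eta_i-\eta_j)}$ has mean at most $e^{2\sigma^2}$ and variance at most $e^{8\sigma^2}$. By Chebyshev's inequality, all their sample means are at most $2e^{2\sigma^2}$, except with probability $(n+1)^2e^{4\sigma^2}/L$. We take $L$ large enough to make this at most $\delta/3$. Proposition 1(c) then bounds the loyalty ratio.

By (4) and Jensen's inequality, $P_j(S)\ge\bar x_je^{-\sigma^2/2}$. Hence, simultaneously for all $S$ and $j\in S$,

$$\frac{X_j(S)}{P_j(S)}\le\Lambda:=e^{\sigma^2/2}\max_{i,i'}e^{\eta_i-\eta_{i'}},\qquad\mathbb E\Lambda^2\le(n+1)^2e^{3\sigma^2}.$$

Let $h=9(n+1)^2e^{3\sigma^2}/(\varepsilon\delta)$. The mean of $\Lambda\mathbf 1\{\Lambda>h\}$ is at most $\varepsilon\delta/9$. Its sample mean is therefore at most $\varepsilon/3$, except with probability $\delta/3$.

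The variables $\mathbf 1\{\Lambda\le h\}X_j(S)/P_j(S)$ lie in $[0,h]$. By Hoeffding's inequality, all their sample means are within $\varepsilon/3$ of their means, except with probability $2n2^n\exp(-2L\varepsilon^2/(9h^2))$. A polynomial $L$ makes this at most $\delta/3$. The three errors sum to at most $\varepsilon$. $\square$

**Theorem 4** *Assume (11), and let $\varepsilon,\delta\in(0,1/2]$. A randomized algorithm finds $S\in\mathcal F$ with $f(S)\ge(1-\varepsilon)\mathrm{OPT}$, with probability at least $1-\delta$. Its running time is*

$$\min\big\{n^{O(k)},\,2^{O(k(1+K))}\big\},\qquad\text{where }k=(e^{\sigma^2}/\varepsilon)^{O(1)},$$

*times a polynomial in the input length and $1/\delta$.*

**Proof.** Apply Theorem 2, with $\Gamma=\lceil4e^{4\sigma^2}\rceil$, to the model of Lemma 5. If part (b) is used, repeat it $O(\log(1/\delta))$ times. Because the $w_j$ are positive, sampling changes $K$ and every $f(S)$ by a factor within $1\pm\varepsilon$. The returned set thus has true value at least $(1-\varepsilon)^2\mathrm{OPT}/(1+\varepsilon)$. Rescaling $\varepsilon$ and $\delta$ completes the proof. $\square$

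For normal coefficients, fixed $\varepsilon$ and $K\le1$, Theorems 3 and 4 agree up to the constant in the inner exponent. Under ETH, the worst-case running time is $2^{\exp(\Theta(\sigma^2))}\mathrm{poly}$ for large $\sigma$.

## 6 Solving the network problem

In a large network, each product interests only a small part of all customers. Diffuseness is needed only within each market. Suppose that the products are partitioned into *markets*, such as origin–destination pairs, and that every segment is assigned to one market containing its consideration set. Each market may have its own matroid constraint, and markets may share legs in any way.

We say that a market is $\omega$-diffuse if (3) holds under the conditional distribution of its own segments. The disjoint model of [16] is the case of one segment per market.

**Theorem 5** *Fix $\omega$ with $\omega(s)\to0$ as $s\to0$, and fix $\varepsilon\in(0,1/8)$. Suppose that every market is $\omega$-diffuse.*

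*(a) A feasible solution of (1) with value at least $(1-2\varepsilon)V^{CDLP}$ can be computed in polynomial time.*

*(b) If $c_i\ge2\varepsilon^{-2}\ln(m/\varepsilon)$ for every leg, this solution gives a policy that earns at least $1-4\varepsilon$ times the optimal expected revenue of the stochastic problem.*

*If instead every market satisfies (11) for a fixed $\sigma$, the same conclusions hold with probability at least $2/3$ for a randomized algorithm, with an additional loss of $4\varepsilon$.*

**Proof.** (a) Problem (2) separates by market, so Theorem 2 solves it within a factor $1-\varepsilon$ for any $\pi$. The dual of (1) minimizes $c^\top\pi+T\pi_0$ over $(\pi,\pi_0)\ge0$, subject to

$$\lambda\big(R(S)-\pi^\top Q(S)\big)\le\pi_0\qquad(S\in\mathcal F).\tag{12}$$

For a target value $V$, run the ellipsoid method [12] on these constraints together with $c^\top\pi+T\pi_0\le V$. At a point satisfying the sign constraints and the target constraint, call the scheme and test (12) for the set it returns. If that constraint is violated, use it as the cut, and otherwise stop. There are two outcomes.

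1. The method stops at some point. Then $(\pi,\pi_0/(1-\varepsilon))$ is dual feasible, so $V^{CDLP}\le V/(1-\varepsilon)$.
2. After polynomially many steps, the constraints generated are found to be inconsistent. By duality, (1) restricted to the generated sets has value greater than $V$.

Bisect on $V\in[0,\lambda T\max_jr_j]$. Stop when the interval is shorter than $\varepsilon$ times the value of (1) restricted to singletons. That value has polynomial encoding length, and it is positive unless $V^{CDLP}=0$. The lower endpoint is then at least $(1-2\varepsilon)V^{CDLP}$, and we hold a solution of at least that value.

(b) Under any policy, the expected numbers of periods in which the sets are offered form a feasible solution of (1) with the same revenue. So $V^{CDLP}$ is an upper bound, as in [10, 16].

Let $t$ be the solution from (a). In each period, independently offer $S$ with probability $(1-\varepsilon)t(S)/T$, and otherwise offer nothing. Close all sales as soon as a leg is sold out.

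If sales were never closed, the number of seats sold on leg $i$ would be binomial with mean at most $(1-\varepsilon)c_i$. By the Chernoff bound, it would reach $c_i$ with probability at most

$$\big(e^\varepsilon(1-\varepsilon)\big)^{c_i}\le e^{-\varepsilon^2c_i/2}\le\varepsilon/m.$$

Sales are thus open at the start of each period with probability at least $1-\varepsilon$. The expected revenue is at least $(1-\varepsilon)^2(1-2\varepsilon)V^{CDLP}\ge(1-4\varepsilon)V^{CDLP}$.

For the last statement, apply Lemma 5 once to each market, with $\delta=1/(3n)$. A solution of the true CDLP, divided by $1+\varepsilon$, is feasible for the sampled one. A solution of the sampled CDLP, multiplied by $1-\varepsilon$, is feasible for the true one. Each passage retains a fraction $(1-\varepsilon)/(1+\varepsilon)$ of the value, so together they retain at least $1-4\varepsilon$. $\square$

## 7 Conclusions

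Overlapping segments make the column generation subproblem NP-hard, even when the loyalty ratio is arbitrarily close to one. Hardness of approximation requires more: vanishingly small groups of customers must account for a nonvanishing share of the sales of some product. When this is excluded at a fixed rate, the subproblem and the CDLP admit approximation schemes for any number of segments. Normal random coefficients with bounded utility variance satisfy the condition in every dimension.

The condition is sufficient for a given family of instances, but it need not be necessary, since a family with niches may be tractable for other reasons. We have not optimized the exponents in (6), and we report no computational experiments. Two questions remain open: what the best power of $\Gamma$ in Theorem 2 is, and whether a few sampled sketches can usefully supplement the greedy heuristic of [18] in practice.
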